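# When spherical errors suffice for robust estimation in partially linear errors-in-variables models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators for partially linear errors-in-variables models combine smoothing with orthogonal regression and are intended for spherically symmetric errors. We ask whether spherical symmetry, without unimodality, makes the orthogonal regression step Fisher-consistent. With one nondegenerate mismeasured covariate, the biweight *S*-estimator has this property for all spherical errors without an atom at zero if and only if the breakdown point of its scale is at most $(27-2\sqrt6)/45=0.4911\ldots$. The usual 50% version can converge to the line perpendicular to the true one. Consistency at 50% is restored by a second mismeasured covariate, by an *MM*-step with at least three times the tuning constant, or by another explicit loss. For one covariate and a fixed scale, all consistent losses are characterized, and they grow at least logarithmically. Strong consistency follows when the smoothers converge to limits compatible with the model. The proofs rest on Poisson's formula for the planar wave equation.

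*Keywords:* Fisher-consistency; Orthogonal regression; *S*-estimators; Spherical symmetry; Wave equation

## 1. Introduction

Partially linear models combine an interpretable linear effect with a flexible nonparametric one. When the covariates of the linear part are measured with error, one observes $(y,\mathbf v^{\mathrm T},t)$, where

$$y=\boldsymbol\beta^{\mathrm T}\mathbf x+g(t)+e,\qquad \mathbf v=\mathbf x+\mathbf e_x, \tag{1}$$

$\mathbf x\in\mathbb R^p$, and $\boldsymbol\epsilon=(e,\mathbf e_x^{\mathrm T})^{\mathrm T}$ is independent of $(\mathbf x^{\mathrm T},t)$. A common way to identify $\boldsymbol\beta$ without moments is to assume that $\boldsymbol\epsilon$ is spherically symmetric.

For model (1), Liang et al. (1999) study least squares methods, while He and Liang (2000) use the convex quantile loss. Bianco and Spano (2017) introduce a three-step procedure which joins robust smoothers with the orthogonal *M*-estimators of Zamar (1989) or the weighted estimators of Fekri and Ruiz-Gazen (2004). Their errors are only required to be spherical, but their consistency theorem takes the Fisher-consistency of the regression functional as a hypothesis. It is natural to ask when the first assumption implies the second.

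For bounded losses, the standard route to Fisher-consistency goes through unimodality of the error density. See Zamar (1989, 1992) and, for ordinary regression, Rousseeuw and Yohai (1984) and Yohai (1987). In the location model, Freedman and Diaconis (1982) show that symmetry alone is not enough, and Mizera (1994) studies how studentization with a large tuning constant restores uniqueness. Spherical symmetry is an intermediate assumption. If $p\ge2$, it forces $e$ to be unimodal. If $p=1$, as in method comparison studies and in the cholesterol data of Bianco and Spano (2017), $e$ may follow any scale mixture of arcsine laws. To our knowledge, the consistent losses and tunings have not been determined in this case.

We show that, for $p=1$, no nonconstant bounded loss is consistent for all spherical errors at a fixed scale, and we describe the losses that are. A bounded loss can therefore succeed only through its scale estimate. For the biweight *S*-estimator we find the exact range of breakdown points in which it does. This range stops just short of 1/2, a standard choice in software for such estimators (Maronna, 2005; Cevallos-Valdiviezo and Van Aelst, 2019). On the positive side, the tuning constant 4.7 used by Bianco and Spano (2017), combined with the 50% *S*-scale, needs neither unimodality nor moments.

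Section 2 defines the estimators. Section 3 contains the results on Fisher-consistency, and Section 4 derives strong consistency. Section 5 gives a model in which the estimated slope converges to $-1/\beta$. Proofs are collected in Appendix A.

## 2. Estimators

### 2.1. The three-step procedure

Let $(y_i,\mathbf v_i^{\mathrm T},t_i)$, $1\le i\le n$, be a random sample from (1). The procedure of Bianco and Spano (2017) is as follows.

- **Step 1.** Smooth $y$ and $\mathbf v$ robustly against $t$, obtaining $\widehat\nu_o$ and $\widehat{\boldsymbol\nu}$.
- **Step 2.** Fit a hyperplane through the origin to the vectors $\widehat{\mathbf z}_i=(y_i-\widehat\nu_o(t_i),\mathbf v_i^{\mathrm T}-\widehat{\boldsymbol\nu}(t_i)^{\mathrm T})^{\mathrm T}$. Write its unit normal $\widehat{\mathbf a}$ as a multiple of $(1,-\widehat{\boldsymbol\beta}^{\mathrm T})^{\mathrm T}$.
- **Step 3.** Put $\widehat g=\widehat\nu_o-\widehat{\boldsymbol\beta}^{\mathrm T}\widehat{\boldsymbol\nu}$.

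As in that paper, the targets $\nu_o$ and $\boldsymbol\nu$ of the smoothers are assumed throughout to satisfy

$$\nu_o=\boldsymbol\beta^{\mathrm T}\boldsymbol\nu+g. \tag{2}$$

With $\widetilde{\mathbf x}=\mathbf x-\boldsymbol\nu(t)$, the population version of $\widehat{\mathbf z}_i$ is then

$$\mathbf z=\boldsymbol\xi+\boldsymbol\epsilon,\qquad \boldsymbol\xi=(\boldsymbol\beta^{\mathrm T}\widetilde{\mathbf x},\widetilde{\mathbf x}^{\mathrm T})^{\mathrm T}.$$

The vector $\boldsymbol\xi$ is orthogonal to $\mathbf a_0=(1,-\boldsymbol\beta^{\mathrm T})^{\mathrm T}/\sqrt{1+\|\boldsymbol\beta\|^2}$.

### 2.2. Orthogonal *M*-, *S*- and *MM*-estimators

A *loss* is a continuous even function $\rho$, nondecreasing on $[0,\infty)$, with $\rho(0)=0$. The orthogonal *M*-functional with scale $\sigma$ minimizes $E\rho(\mathbf a^{\mathrm T}\mathbf z/\sigma)$ over $\|\mathbf a\|=1$. It is *Fisher-consistent* if $\pm\mathbf a_0$ are the only minimizers.

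For a loss with supremum 1 and constants $0<b\le1/2$ and $\kappa\ge1$, define

$$\sigma=\inf\Big\{s>0:\min_{\|\mathbf a\|=1}E\rho\Big(\frac{\mathbf a^{\mathrm T}\mathbf z}{s}\Big)\le b\Big\},\qquad \mathcal A=\operatorname*{argmin}_{\|\mathbf a\|=1}E\rho\Big(\frac{\mathbf a^{\mathrm T}\mathbf z}{\kappa\sigma}\Big). \tag{3}$$

Replacing expectations by averages over the $\widehat{\mathbf z}_i$ gives a scale $s_n$ and a set of minimizers, any of which may be taken as $\widehat{\mathbf a}$. The case $\kappa=1$ is the orthogonal *S*-estimator, and $\kappa>1$ gives an *MM*-estimator. The constant $b$ is the breakdown point of the underlying *M*-scale. The breakdown point of the slope also depends on the signal-to-noise ratio (Zamar, 1992).

The usual loss is Tukey's biweight,

$$\chi(u)=1-(1-u^2)_+^3 .$$

For $b=1/2$ its Gaussian calibration constant is 1.548, so the tuning constant 4.7 corresponds to $\kappa\approx3.04$.

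## 3. Fisher-consistency

We use two assumptions.

**H1.** The vector $\boldsymbol\epsilon$ is spherically symmetric and independent of $(\mathbf x^{\mathrm T},t)$, and $P(\boldsymbol\epsilon=\mathbf 0)=0$.

**H2.** $P(\mathbf c^{\mathrm T}\widetilde{\mathbf x}=0)<1$ for every $\mathbf c\ne\mathbf 0$.

Under **H1**, $e$ has a continuous distribution and, for every unit vector $\mathbf a$,

$$E\rho(\mathbf a^{\mathrm T}\mathbf z)=E\,L(\mathbf a^{\mathrm T}\boldsymbol\xi),\qquad L(m)=E\rho(e+m). \tag{4}$$

Under **H2**, $P(\mathbf a^{\mathrm T}\boldsymbol\xi\neq0)>0$ unless $\mathbf a=\pm\mathbf a_0$. Hence Fisher-consistency at scale 1 follows if the even function $L$ has its unique minimum at zero.

Let $\Theta$ be uniform on $[0,2\pi]$, and define the circular means

$$A(r)=E\rho(r\cos\Theta),\qquad B(r)=E\rho''(r\cos\Theta),$$

the second for $\rho\in C^2$. For $\mathbf w\in\mathbb R^2$ we have $A(\|\mathbf w\|)=E\rho(w_1\cos\Theta+w_2\sin\Theta)$, so the Laplacian of this function is $B(\|\mathbf w\|)$. Let $\boldsymbol\eta$ consist of the first two coordinates of a uniform point on the unit sphere of $\mathbb R^3$. Both $\Theta$ and $\boldsymbol\eta$ are taken independent of all other variables.

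The following lemma is Poisson's formula for the planar wave equation, applied to an average of plane waves (John, 1955; Evans, 2010, Section 2.4). The shift $m$ plays the role of time.

**Lemma 3.1.** *Let $\boldsymbol\epsilon$ be spherical in $\mathbb R^2$ with first coordinate $e$, and put $R_m=\|\boldsymbol\epsilon+m\boldsymbol\eta\|$ for $m>0$. For every even Borel function $\rho\ge0$,*

$$\int_0^mL(s)\,ds=m\,EA(R_m). \tag{5}$$

*If $\rho\in C^2$, and either $\boldsymbol\epsilon$ is bounded or $\rho$ is constant outside a compact set, then also*

$$L'(m)=m\,EB(R_m). \tag{6}$$

We begin with a fixed scale, which may be taken equal to 1.

**Theorem 3.1.** *Let $p=1$ and let $\rho$ be a loss. The following are equivalent.*

(a) *$\mathbf a_0$ minimizes $E\rho(\mathbf a^{\mathrm T}\mathbf z)$ in every model satisfying **H1** and **H2** with $\boldsymbol\epsilon$ and $\widetilde x$ bounded.*

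(b) *$A(r)$ is a convex function of $\log r$.*

(c) *For some positive measure $\mu$ on $(0,\infty)$,*

$$\rho(u)=\int_{(0,|u|)}\operatorname{arccosh}(|u|/c)\,\mu(dc).$$

*Moreover, the M-functional is Fisher-consistent in every model satisfying **H1**, **H2** and $E\rho(e)<\infty$ if and only if the convexity in* (b) *is strict, that is, if and only if* (c) *holds with a measure charging every open interval.*

**Corollary 3.1.** *Let $p=1$ and fix $\sigma>0$.*

(a) *If the loss $\rho$ is not identically zero and $\rho(u)=o(\log u)$ as $u\to\infty$, there is a model satisfying **H1** and **H2**, with $\mathbf z$ bounded, in which $\mathbf a_0$ does not minimize $E\rho(\mathbf a^{\mathrm T}\mathbf z/\sigma)$.*

(b) *If the loss $\rho$ is $C^1$ and $u\rho'(u)$ is strictly increasing on $(0,\infty)$, the M-functional is Fisher-consistent under **H1**, **H2** and $E\rho(e/\sigma)<\infty$.*

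The Cauchy loss $\log(1+u^2)$ satisfies (b), so the logarithmic order in (a) is sharp. The condition in (b) is familiar from the uniqueness theory of scatter estimators (Kent and Tyler, 1991). Theorem 3.1 requires only that the circular mean of $u\rho'(u)$ be increasing.

We now turn to estimated scales. Put

$$b^*=\frac{27-2\sqrt6}{45}=0.49113\ldots$$

**Lemma 3.2.** *Assume **H1** and let $L(m)=E\chi(e+m)$. Then $L(m)>L(0)$ for every $m\ne0$ in each of the following cases:*

(i) *$L(0)\le b^*$;*

(ii) *$p\ge2$ and $L(0)\le1/2$;*

(iii) *$E\chi(3e+m_0)\le1/2$ for some $m_0\in\mathbb R$.*

This leads to the main result.

**Theorem 3.2.** *Consider the functional* (3) *with $\rho=\chi$, $0<b\le1/2$ and $\kappa\ge1$.*

(a) *Under **H1** and **H2**, $\mathcal A=\{\pm\mathbf a_0\}$ whenever* (i) *$b\le b^*$, or* (ii) *$p\ge2$, or* (iii) *$\kappa\ge3$.*

(b) *For $p=1$, the S-functional $(\kappa=1)$ is Fisher-consistent in every model satisfying **H1** and **H2** if and only if $b\le b^*$.*

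Case (iii) does not require the preliminary *S*-functional to be consistent: its scale remains usable even when it is attained at a wrong line. For $p=1$ and $b>b^*$, we do not determine the smallest $\kappa$ that works.

The threshold depends on the loss, and another loss reaches 1/2.

**Theorem 3.3.** *Let $\rho(u)=1-(1-|u|)_+^2$. Under **H1** and **H2**, $\mathcal A=\{\pm\mathbf a_0\}$ for all $p\ge1$, $0<b\le1/2$ and $\kappa\ge1$.*

## 4. Consistency

For the sample version we add an assumption on Step 1.

**H3.** Almost surely, $\widehat\nu_o\to\nu_o$ and $\widehat{\boldsymbol\nu}\to\boldsymbol\nu$ uniformly on compact sets.

Lemma 3.1 of Bianco and Spano (2017) gives sufficient conditions for **H3** when local *M*-smoothers are used.

**Theorem 4.1.** *Assume* (2) *and **H1**–**H3**. Suppose that Step 2 uses the sample version of* (3)*, with a loss and constants covered by Theorem 3.2*(a) *or Theorem 3.3. Then, almost surely, $\widehat{\boldsymbol\beta}\to\boldsymbol\beta$, and $\widehat g\to g$ uniformly on every compact set on which $\boldsymbol\nu$ is bounded.*

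For these estimators, the hypotheses of continuity and Fisher-consistency in Theorem 3.1 of Bianco and Spano (2017) can thus be dropped. We make no claim about the weighted estimators of Fekri and Ruiz-Gazen (2004).

## 5. Example: errors near a circle

Let $p=1$, $\beta\ne0$ and $b^*<b\le1/2$, and let $r$ solve $E\chi(r\cos\Theta)=b$. For $b=1/2$, $r\approx0.698$. Consider model (1) with

$$\boldsymbol\epsilon=r(\cos\Theta,\sin\Theta)^{\mathrm T}+\delta\mathbf N,\qquad x=\nu(t)+\widetilde x, \tag{7}$$

where $\mathbf N\sim N(\mathbf 0,\mathbf I_2)$, $\widetilde x\sim N(0,\gamma^2)$, $t\sim N(0,1)$ and $\Theta$ are independent, $\delta,\gamma>0$, and $g$ and $\nu$ are continuous.

The errors have a smooth positive spherical density and moments of all orders. Given $t$, the variables $y$ and $v$ are symmetric about $\nu_o(t)=\beta\nu(t)+g(t)$ and $\nu(t)$. All the distributional assumptions of Bianco and Spano (2017) hold, and total least squares is Fisher-consistent.

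**Theorem 5.1.** *There is $V_0=V_0(b)>0$ with the following property. In model* (7)*, suppose that $\delta^2+(1+\beta^2)\gamma^2\le V_0$ and that **H3** holds. If Step 2 uses the biweight S-estimator with constant $b$, then, almost surely,*

$$\widehat\beta\to-\frac1\beta,\qquad \widehat g(\tau)\to g(\tau)+\Big(\beta+\frac1\beta\Big)\nu(\tau)\quad\text{for every }\tau .$$

The fitted line is asymptotically perpendicular to the true one, although the sample is uncontaminated. The example uses a weak signal and errors concentrated near a circle, so it does not conflict with the good behaviour of these estimators under unimodal errors.

## Appendix A

**Proof of Lemma 3.1.** By Archimedes' theorem, $\eta_1$ is uniform on $[-1,1]$. The vector $\boldsymbol\epsilon+m\boldsymbol\eta$ is spherical, so its first coordinate is distributed as $R_m\cos\Theta$. Therefore

$$\frac1{2m}\int_{-m}^mE\varphi(e+s)\,ds=E\varphi(e+m\eta_1)=E\varphi(R_m\cos\Theta).$$

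Take $\varphi=\rho$ and $\varphi=\rho''$, and use that $L$ is even. ∎

**Proof of Theorem 3.1.** (a)⇒(b). Fix $\mathbf w\ne\mathbf 0$ and let $\boldsymbol\epsilon$ be uniform on the circle of radius $\|\mathbf w\|$. Taking symmetric two-point laws for $\widetilde x$ in (4) gives $L(m)\ge L(0)$ for all $m$. Since $R_m$ is distributed as $\|\mathbf w+m\boldsymbol\eta\|$, (5) yields

$$EA(\|\mathbf w+m\boldsymbol\eta\|)\ge A(\|\mathbf w\|),\qquad m>0. \tag{A.1}$$

Suppose that (b) fails. Then, for some $\alpha$ and $0<r_1<r_2$, the maximum of $G(r)=A(r)-\alpha\log r$ on $[r_1,r_2]$ exceeds both endpoint values. Let $\|\mathbf w\|$ be the largest maximizer. For small $m$ we have $EG(\|\mathbf w+m\boldsymbol\eta\|)<G(\|\mathbf w\|)$. We also have $E\log\|\mathbf w+m\boldsymbol\eta\|=\log\|\mathbf w\|$, because $\log\|\cdot\|$ is harmonic away from the origin. This contradicts (A.1).

(b)⇒(c). As a function of $\log r$, $A$ is convex and tends to zero at $-\infty$. Integrating its second derivative twice gives

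$$A(r)=\int\log^+(r/c)\,\mu(dc) \tag{A.2}$$

for a positive measure $\mu$. This measure charges every open interval exactly when the convexity is strict.

Put $\rho_c(u)=\operatorname{arccosh}\max(1,|u|/c)$. Its circular mean $A_c$ vanishes on $[0,c]$, and for $r>c$,

$$rA_c'(r)=\frac2\pi\int_c^r\frac{u\,du}{\sqrt{(u^2-c^2)(r^2-u^2)}}=1 .$$

Thus $A_c(r)=\log^+(r/c)$, and $\overline\rho=\int\rho_c\,\mu(dc)$ has circular mean $A$. Formula (5) with $\boldsymbol\epsilon=\mathbf 0$ gives $\int_0^m\overline\rho=\int_0^m\rho$ for all $m$. Since $\overline\rho$ is monotone on $[0,\infty)$ and $\rho$ is continuous, the two functions coincide.

(c)⇒(a). Now (A.2) holds, so $A(\|\mathbf w\|)$ is subharmonic on $\mathbb R^2$. Let $\boldsymbol\zeta$ be a planar spherical vector with a smooth compactly supported density. The smooth even function $E\rho(u+\delta\zeta_1)$ has circular mean $EA(\|\mathbf w+\delta\boldsymbol\zeta\|)$ at radius $\|\mathbf w\|$. This is again subharmonic, so its Laplacian is nonnegative. Apply (6) and let $\delta\to0$. It follows that $L$ is nondecreasing on $[0,\infty)$ for bounded $\boldsymbol\epsilon$, and (4) gives (a).

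For the last assertion, let $\boldsymbol\epsilon$ be uniform on the circle of radius $r=\|\mathbf w\|>0$. Subharmonicity gives

$$E\log^+(\|\mathbf w+m\boldsymbol\eta\|/c)\ge\log^+(r/c).$$

The inequality is strict at $c=r$, hence for $c$ near $r$. If $\mu$ charges every open interval, (5) gives $\int_0^mL>mL(0)$, and so $L(m)>L(0)$ by monotonicity. Conditioning on $\|\boldsymbol\epsilon\|$ extends this to every error satisfying **H1** and $E\rho(e)<\infty$.

Conversely, Fisher-consistency in all these models implies (a), and hence (A.2). If $\mu$ vanished near some $r$, then $A$ would be affine in $\log r$ there. By (5), $L$ would be constant near zero for errors on the circle of radius $r$. Every unit vector would then be a minimizer for a sufficiently small bounded $\widetilde x$. ∎

**Proof of Corollary 3.1.** By rescaling, take $\sigma=1$. If Theorem 3.1(c) holds and $\rho\not\equiv0$, then $\mu([c_1,c_2])>0$ for some $0<c_1<c_2$. Hence $\rho(u)\ge\mu([c_1,c_2])\log(u/c_2)$ for $u>c_2$, which proves (a). In (b), $rA'(r)=E[r\cos\Theta\,\rho'(r\cos\Theta)]$ is strictly increasing. ∎

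Write $\chi_m(u)=\{\chi(u+m)+\chi(u-m)\}/2$, so that $E\chi(e+m)=E\chi_m(e)$. For $|u|+|m|\le1$,

$$\chi_m(u)=\chi_u(m)=\chi(m)+(3-18m^2+15m^4)u^2+(15m^2-3)u^4+u^6. \tag{A.3}$$

**Lemma A.1.** (a) *If $m\ge1/2$, then $\chi_m(u)>1/2$ for all $u\ne\pm m$.* (b) *If $m\ge0.465$, then $\chi_m(u)>b^*$ for all $u$.*

**Proof.** The numbers $|u+m|$ and $|u-m|$ have sum at least $2m$. Shrinking both by a common factor does not increase the values of $\chi$. We may therefore assume that their sum is 1 in (a) and 0.93 in (b).

Part (a) now follows from the identity

$$\chi(s)+\chi(1-s)-1=s^2(1-s)^2(3-2s+2s^2),\qquad0\le s\le1. \tag{A.4}$$

For (b), it suffices to take $m=0.465$ and $|u|\le m$. With $q=u^2$, (A.3) gives

$$\chi_m(u)\ge0.518-0.191q+0.24q^2+q^3.$$

Since $q^3\ge0.12q-0.016$ and $0.24q^2-0.071q\ge-0.006$, the right side is at least $0.496>b^*$. ∎

**Proof of Lemma 3.2.** It is enough to consider $m>0$. In cases (i) and (iii) we replace $\boldsymbol\epsilon$ by its first two coordinates, which are again spherical with no atom at zero.

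We first compute the circular means of $\chi$. For $q=r^2\le1$,

$$A=\tfrac32q-\tfrac98q^2+\tfrac5{16}q^3,\qquad B=6-18q+\tfrac{45}4q^2. \tag{A.5}$$

For $r>1$, integration by parts gives

$$B(r)=-\frac2\pi\int_0^1\frac{u\chi'(u)}{(r^2-u^2)^{3/2}}\,du,$$

which is negative and increasing. Consequently $B\ge-6/5$ everywhere, with equality at $q=4/5$. Moreover, $B$ changes sign only once, from positive to negative, at

$$q^*=(12-2\sqrt6)/15=0.4734\ldots$$

Using $15q^{*2}=24q^*-8$, we find that at $q=q^*$,

$$A=\frac{1+q^*}3=b^*,\qquad\frac{dA}{dq}=\frac{4+\sqrt6}{10},\qquad\frac{dB}{dq}=-3\sqrt6. \tag{A.6}$$

*Case (i).* Put $\lambda=12\sqrt6-18<11.4$ and $f=B+\lambda(A-b^*)$. On $0\le q\le1$, $f$ is a cubic in $q$ with positive leading coefficient. By (A.6), it has a double zero at $q^*$. Its value at zero is $6-\lambda b^*>0$, so its third zero is negative. For $r\ge1$, both $A$ and $B$ increase. Hence $f(r)>0$ for every $r\ne\sqrt{q^*}$.

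Let $Y(m)=\int_0^m(L(s)-b^*)\,ds$. By Lemma 3.1, and because $R_m$ has no atoms,

$$F(m):=Y''(m)+\lambda Y(m)=m\,Ef(R_m)>0,\qquad m>0 .$$

Solve this equation with $Y(0)=0$ and $Y'(0)=L(0)-b^*$, and differentiate the solution. With $\omega=\sqrt\lambda$, we obtain

$$L(m)-L(0)=(b^*-L(0))(1-\cos\omega m)+\int_0^m\cos(\omega(m-s))\,F(s)\,ds. \tag{A.7}$$

Since $11.4\times0.465^2<2.465<\pi^2/4$, the right side is positive for $0<m\le0.465$. For $m\ge0.465$, Lemma A.1(b) gives $L(m)>b^*\ge L(0)$.

*Case (ii).* Here $e$ is distributed as $RU$, where $R>0$ is the norm of the first three coordinates of $\boldsymbol\epsilon$ and $U$ is independent and uniform on $[-1,1]$. This is the classical reason for the unimodality of $e$. We have

$$\frac{d}{dm}E\chi(rU+m)=\frac{\chi(m+r)-\chi(m-r)}{2r}\ge0,$$

with strict inequality when $r<1$ and $0<m<1$. For $r\ge1$, $E\chi(rU)=1-16/(35r)>1/2$. Thus $L(0)\le1/2$ forces $P(R<1)>0$, and the claim follows.

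*Case (iii).* We may take $m_0\ge0$. Since $E\chi_{m_0}(3e)\le1/2$ and $e$ has no atoms, Lemma A.1(a) shows that $m_0<1/2$. Then $\chi_{m_0}(3u)\ge\chi(u)$ for all $u$:

- if $|u|\ge1/2$, the left side equals 1;
- if $1/3\le|u|\le1/2$, it is at least $(1+\chi(1/2))/2\ge\chi(u)$;
- if $|u|\le1/3$, it is at least $\chi(3u)/2\ge9u^2/2\ge\chi(u)$.

Hence $L(0)\le1/2$, and Lemma A.1(a) settles the case $m\ge1/2$.

Now let $0<m<1/2$. Let $p_1,p_2,p_3$ be the probabilities that $R=\|\boldsymbol\epsilon\|$ lies in $(0,1/3]$, $(1/3,2/3]$ and $(2/3,\infty)$. Put

$$K(r)=1-E\chi(3r\cos\Theta+m_0)=\int_0^1\chi'(s)\,P(|3r\cos\Theta+m_0|\le s)\,ds,$$

so that $K\le1$ and $EK(R)\ge1/2$.

The density of $\cos\Theta$ is even and convex on $(-1,1)$. Among intervals of a given length at most 2, the one ending at 1 therefore has the largest probability. With $Z=(1-\cos\Theta)/2$, it follows that for $r\ge1/3$,

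$$K(r)\le\int_0^1\chi'(s)P(Z\le s)\,ds=1-E\chi(Z)\le\tfrac12 .$$

The last step uses (A.4) and the fact that $Z$ and $1-Z$ have the same law.

For $r>2/3$, the density of $3r\cos\Theta$ on $[-3/2,3/2]$ is at most $2/(\pi\sqrt7)<1/4$. Since $m_0<1/2$ and $\int(1-\chi)=32/35$, we get $K(r)\le1/4$. Thus $p_1+p_2/2+p_3/4\ge1/2$, that is,

$$p_3\le2p_1. \tag{A.8}$$

Finally, let $D_r=E\chi(r\cos\Theta+m)-A(r)$. We bound it in three ways.

- For all $r$, (6) and $B\ge-6/5$ give $D_r\ge-3m^2/5$.
- For $0<r\le2/3$ we have $r^2<q^*$, so $A(r)<b^*$ and $D_r>0$ by case (i).
- For $r\le1/3$, (A.3) gives $D_r\ge m^2(3-9r^2-3m^2)\ge5m^2/4$.

Together with (A.8), these bounds give

$$L(m)-L(0)=ED_R\ge\frac{m^2p_1}{20}+E\big[D_R\,I_{(1/3,2/3]}(R)\big].$$

The right side is positive, because (A.8) implies $p_1+p_2>0$. ∎

**Proof of Theorem 3.2.** Let $h(s)=\min_{\|\mathbf a\|=1}E\chi(\mathbf a^{\mathrm T}\mathbf z/s)$. This function is continuous and nonincreasing, and $h(s)\to0$ as $s\to\infty$. Since $e$ has no atoms,

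$$1-h(s)\le\sup_mP(|e+m|<s)\to0\qquad\text{as }s\to0.$$

If $h(s)<1$, a minimizing $\mathbf a$ satisfies $P(0<|\mathbf a^{\mathrm T}\mathbf z|<s)>0$, so $h(s')<h(s)$ for all $s'>s$. Hence $\sigma$ is the unique solution of $h(\sigma)=b$.

In cases (i) and (ii), let $\sigma_e$ solve $E\chi(e/\sigma_e)=b$. Lemma 3.2 applied to $\boldsymbol\epsilon/\sigma_e$, together with (4), gives $h(\sigma_e)=b$. Thus $\sigma=\sigma_e$ and $E\chi(e/(\kappa\sigma))\le b$. Applying Lemma 3.2 to $\boldsymbol\epsilon/(\kappa\sigma)$ and using **H2** gives $\mathcal A=\{\pm\mathbf a_0\}$.

In case (iii), $h(\sigma)=b$ and (4) provide an $m$ with $E\chi((e+m)/\sigma)\le1/2$. Since $\kappa\ge3$, also $E\chi(3(e+m)/(\kappa\sigma))\le1/2$. Lemma 3.2(iii) therefore applies to $\boldsymbol\epsilon/(\kappa\sigma)$, which completes (a).

Sufficiency in (b) is case (i). Necessity follows from (A.9) below, whose proof uses only the first paragraph of this one. ∎

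**Proof of Theorem 3.3.** The argument just given for case (i) applies once we show that $L(0)\le1/2$ implies $L(m)>L(0)$ for $m>0$. We again take $\boldsymbol\epsilon$ planar. Since $\rho(s)+\rho(1-s)>1$ for $0<s<1$, the argument of Lemma A.1(a) gives $L(m)>1/2$ for $m\ge1/2$.

Because $e$ has no atoms, $L$ is continuously differentiable, and

$$L'(m)=\tfrac12E[\rho'(e+m)-\rho'(e-m)]=2P(|e|<m)-2mP(|e+m\eta_1|<1).$$

The variable $e+m\eta_1$ has a continuous density, whose value at zero is $P(|e|<m)/(2m)$. It is distributed as $R_m\cos\Theta$, so by Fatou's lemma this value is at least $E[1/(\pi R_m)]$. Therefore

$$L'(m)\ge m\,E\overline B(R_m),\qquad \overline B(r)=\frac4{\pi r}-2P(|r\cos\Theta|<1).$$

Put $\lambda=\pi^2/2$ and $f=\overline B+\lambda(A-1/2)$. For $0<r\le1$ we have $A(r)=4r/\pi-r^2/2$. Writing $s=\pi r/2<2$,

$$f(r)=\frac{(s-1)^2(2-s)}{s}+3-\frac{\pi^2}4>0.$$

For $r\ge1$, both $A$ and $\overline B(r)=(4/\pi)\{1/r-\arcsin(1/r)\}$ increase, so $f>0$ everywhere.

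Thus $Y(m)=\int_0^m(L-1/2)$ satisfies $Y''+\lambda Y>0$ for $m>0$. Formula (A.7), with $1/2$ in place of $b^*$ and $\omega=\pi/\sqrt2$, gives $L(m)>L(0)$ for $0<m\le1/2$. ∎

**Proof of Theorem 4.1.** We use the following result of Bianco and Boente (2004), stated as Lemma 3.2 in Bianco and Spano (2017). Let $(\mathbf z_i,t_i)$ be i.i.d., and perturb each $\mathbf z_i$ by the value at $t_i$ of a random function that tends to zero almost surely, uniformly on compact sets. Then the empirical law of the perturbed vectors converges weakly to the law of $\mathbf z_1$, almost surely.

By **H3**, this applies to the $\widehat{\mathbf z}_i$. Since $\rho$ is bounded and continuous, on an event of probability one,

$$\frac1n\sum_{i=1}^n\rho(\mathbf a_n^{\mathrm T}\widehat{\mathbf z}_i/c_n)\to E\rho(\mathbf a^{\mathrm T}\mathbf z/c)\qquad\text{whenever }\mathbf a_n\to\mathbf a,\ c_n\to c>0.$$

By compactness of the sphere, the sample version of $h$ converges pointwise to $h$. Since $h>b$ to the left of $\sigma$ and $h<b$ to its right, $s_n\to\sigma$. The same display then shows that every limit point of $\widehat{\mathbf a}$ belongs to $\mathcal A$. Up to this point, the argument holds for all $0<b\le1/2$ and $\kappa\ge1$.

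Under the stated conditions $\mathcal A=\{\pm\mathbf a_0\}$, so $\widehat{\boldsymbol\beta}\to\boldsymbol\beta$. The claim for $\widehat g$ follows from (2) and **H3**. ∎

**Proof of Theorem 5.1.** Since $A(r)=b>b^*$, (A.6) gives $r^2>q^*$, and hence $B(r)<0$. Put

$$W_V=r\cos\Theta+\sqrt V N_1,\qquad H(V,s)=E\chi(W_V/s).$$

Gaussian integration by parts gives $\partial H/\partial V=E\chi''(W_V/s)/(2s^2)$. This expression is continuous and equals $B(r)/2<0$ at $(V,s)=(0,1)$.

The unique solution $S(V)$ of $H(V,s)=b$ is continuous in $V$, and $S(0)=1$. We can therefore choose $V_0>0$ such that $\partial H/\partial V<0$ on $[0,V_0]\times S([0,V_0])$.

Let $\mathbf a_1=(\beta,1)^{\mathrm T}/\sqrt{1+\beta^2}$. For a unit vector $\mathbf a$, the variable $\mathbf a^{\mathrm T}\mathbf z$ is distributed as $W_{V(\mathbf a)}$, where

$$V(\mathbf a)=\delta^2+(1+\beta^2)\gamma^2(\mathbf a^{\mathrm T}\mathbf a_1)^2\le V(\mathbf a_1)\le V_0.$$

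With $s_1=S(V(\mathbf a_1))$, it follows that $E\chi(\mathbf a^{\mathrm T}\mathbf z/s_1)\ge b$, with equality exactly at $\mathbf a=\pm\mathbf a_1$. Hence $\sigma=s_1$ and

$$\mathcal A=\{\pm\mathbf a_1\},\qquad\mathbf a_1\perp\mathbf a_0. \tag{A.9}$$

By the proof of Theorem 4.1, every limit point of $\widehat{\mathbf a}$ is $\pm\mathbf a_1$, so $\widehat\beta\to-1/\beta$. Finally, $\widehat g\to\nu_o+\nu/\beta=g+(\beta+1/\beta)\nu$. ∎
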